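# One User or Exponentially Many: The Worst-Case Exchange Rate between Personalized $w$-Event Local Privacy Requirements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Personalized $w$-event local differential privacy lets each user choose a window size and a privacy budget. In frequency estimation, a more demanding choice can be offset by a constant factor more users. We ask whether this holds for every use of the reports. Suppose that users' streams are drawn independently from an unknown distribution. How many $(w',\epsilon')$-users are needed to imitate, within constant total variation distance, the worst-case report of one $(w,\epsilon)$-user over $T$ time slots? If $\epsilon'\ge\lceil w'/w\rceil\epsilon$, a known conversion shows that one suffices. We prove that in every other case, for every fixed domain size $d\ge2$, the number is exponential in $T$, even with full interaction. We determine it up to a factor polynomial in $T$. Its exponent stays bounded away from zero however narrowly the inequality fails. The exponent tends to $(2\epsilon-\epsilon'/\lceil w'/w\rceil)/w$ as $d\to\infty$, and it has a closed form for every $d$ when $w=w'=1$. An exponential gap also occurs for a yes/no test. The reports used in our lower bounds depend on a user's whole stream.**

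***Index Terms*—local differential privacy, data stream, personalized privacy, $w$-event privacy, sample complexity.**

## I. Introduction

Services that collect data streams face users with different privacy needs. Under $w$-event privacy [2], a budget $\epsilon$ protects any $w$ consecutive events. Ren et al. [3] bring this guarantee to local differential privacy (LDP). Du et al. [1] personalize it by giving each user a *requirement* $(w_i,\epsilon_i)$.

The methods of [1] rely on two conversions between requirements. Optimal Population Selection moves all users to a common window $w$ and gives user $i$ the budget $\epsilon_i/\lceil w_i/w\rceil$. Re-perturbation turns a report with a large budget into one with a small budget. Both conversions give up information. In the other direction, the only resource a server has is a larger population. This raises our question: *how many users with one requirement replace a single user with another?*

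**Example 1.** *A platform tracks drivers over $d=5$ regions with requirement $(120,1.5)$. The drivers ask for a window of $121$. If the platform estimates frequencies by polling drivers in rotation, it keeps the same number of reports per slot with $121/120$ times as many drivers.*

*Now suppose it wants to keep every ability it had before, such as generating a realistic trajectory. We show that, as $T\to\infty$, replacing one driver can take at least $e^{(\lambda-o(1))T}$ drivers, where $\lambda\approx0.01247$. This bound still holds if the drivers raise their budget to $2.99$ in return for the longer window. At budget $3$, one driver suffices.*

**Contributions.** Throughout, streams are independent and identically distributed across users, privacy is pure, and the domain and requirements are fixed as $T$ grows.

- We define the exchange rate between two requirements in Section III. Unless the conversion of [1] already applies, the rate equals an explicit covering quantity $\Phi_T$ up to polynomial factors.
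- We give the upper bound in Section IV. It extends to interactive, real-time protocols, at a cost polynomial in the number of users and messages imitated.
- We prove the matching lower bound in Section V, against fully interactive protocols. Exponential lower bounds also hold for mixed populations and for a yes/no test.
- We show in Section VI that $\Phi_T$ is exponential in $T$. We find its exponent exactly for event-level privacy and in the limit of large domains.

## II. Related Work

### A. Converting and Simulating Local Protocols

Du et al. prove the conversion between windows [1, Lemma IX.3] and a re-perturbation rule for generalized randomized response (GRR) [1, Theorem V.1]. Gradual and multiple release [10], [11] produce correlated releases of the same data at several budgets. These works do not replace a user by more private users.

Kasiviswanathan et al. [4] simulate a local randomizer by rejection sampling. Joseph et al. [5] combine this idea with posterior resampling to make interactive protocols sequential. Our sampler follows these two works. Viewing a stream as one record, that approach gives a cost of $e^{O(\epsilon T/w)}$. We are not aware of an earlier matching lower bound, or of an exponential separation between two window sizes or two budgets.

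### B. Lower Bounds and Metric Privacy

Exponential separations are known between levels of interaction in LDP [4], [6]. Parity is hard under LDP [4], under bounded communication [7], and for protocols dominated by a reference distribution [8]. Our testing bound adapts that argument. We also use the product form of transcripts [5], [9] and Paninski's paired construction [19]. Private sampling has been studied with a trusted curator [12], and locally when one user holds the entire distribution [13].

The $w$-event guarantee is a case of metric privacy [14]. Linear systems with kernel $e^{-\text{distance}}$ govern leakage and optimal mechanisms in that setting [15], and packing arguments are standard [16], [18]. De [17] shows that pure privacy allows leakage linear in the budget times the input length. Our decoder is a variant of the exponential mechanism [22]. What is new here is the characterization of the exchange rate by two such linear programs, with matching bounds.

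## III. Problem Settings

Constants, including those in $O(\cdot)$, may depend on $d$ and the requirements, but on nothing else. We write $P[g]=\mathbb E_{X\sim P}\,g(X)$.

### A. Data Streams

A stream is an element of $\mathcal X=\mathcal X_T=\{0,\dots,d-1\}^T$, where $d\ge2$.

**Definition 1** (Window Distance). $D_w(x,x')$ is the least number of intervals of at most $w$ slots that cover all slots where $x$ and $x'$ differ. For a requirement $r=(w,\epsilon)$ with $\epsilon>0$, let $\rho_r=\epsilon D_w$. A function $g\ge0$ on $\mathcal X$ is *$r$-smooth* if $g(x)\le e^{\rho_r(x,x')}g(x')$ for all $x,x'$.

Since $D_w$ is a path metric, it suffices to check smoothness on $w$-neighbors, that is, pairs with $D_w=1$. Sums and minima of smooth functions are smooth. So is any function with values in $[ae^{-\epsilon},a]$.

### B. Privacy Definition

Users hold independent streams from an unknown distribution $P$. A *protocol* draws a public random seed and then follows a finite decision tree. At a history $h$, the server picks a user and a kernel $q_h(y\mid x)$ with finitely many outputs, and the user sends a message drawn from it. Users may be queried repeatedly.

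Each message belongs to a slot $t$, nondecreasing along the history, and its kernel depends only on the first $t$ entries of $x$. A slot may contain many messages. Private memory is covered by taking $q_h$ to be the conditional law of the next message.

For a fixed seed,
$$\Pr[h\mid x_1,\dots,x_n]=\prod_i\ell_i(h\mid x_i), \tag{1}$$
where $\ell_i$ is the product of user $i$'s kernels along $h$. We discard histories that are impossible under all inputs.

**Definition 2** (Personalized $w$-Event LDP [1]). User $i$ is an *$r$-user* if, for every seed, changing her stream to a $w$-neighbor changes the probability of any transcript by a factor of at most $e^{\epsilon}$.

By (1) and marginalization, this means that $\ell_i(h\mid\cdot)$ is $r$-smooth for every history $h$. In particular it is positive.

### C. Problem Definition

**Definition 3** (Exchange Rate). A protocol $\Pi'$ *$\delta$-imitates* $\Pi$ if, for every $P$, its output is within total variation distance $\delta$ of the seed and transcript of $\Pi$. The *exchange rate* $N_T(r,r')$ is the least $N$ such that every protocol in which one $r$-user sends one message is $\frac14$-imitated by a protocol with $N$ $r'$-users.

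For $r'=(w',\epsilon')$, the budget assigned at window $w$ by the conversion of [1] is
$$\hat\epsilon=\epsilon'/\lceil w'/w\rceil .$$
We call $r'$ *deficient* for $r$ if $\hat\epsilon<\epsilon$.

**Definition 4** (Cover Number). A *cover* of $C\subseteq\mathcal X$ is a vector $\beta\ge0$ on $\mathcal X$ with $\sum_x\beta_xe^{-\rho_r(x,c)}\ge1$ for all $c\in C$. A *packing* is a vector $\alpha\ge0$ on $C$ with $\sum_c\alpha_ce^{-\rho_r(x,c)}\le1$ for all $x\in\mathcal X$. By linear programming duality, the least mass of a cover equals the greatest mass of a packing. We call this value $\tau_r(C)$.

We write $\rho,\tau$ for $r$, and $\rho',\tau'$ for $r'$, and set
$$\Phi_T=\max_{\emptyset\ne C\subseteq\mathcal X_T}\frac{\tau(C)^2}{\tau'(C)} .$$
Let $\lambda=\lambda(w,\epsilon,d)$ be the unique solution of
$$e^{\lambda}+(d-1)e^{w\lambda-\epsilon}=d . \tag{2}$$
The left side is increasing in $\lambda$, and evaluating it at $0$ and $\epsilon/w$ shows that $0<\lambda<\epsilon/w$.

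**Theorem III.1** (Main Theorem). *Fix $d\ge2$, $r$ and $r'$.*

1. *If $\hat\epsilon\ge\epsilon$, then $N_T(r,r')\le1$.*
2. *If $\hat\epsilon<\epsilon$, there is a constant $c$ such that, for all large $T$,*
$$T^{-c}\,\Phi_T\le N_T(r,r')\le O(T^6)\,\Phi_T .$$
*Moreover $N_T(r,r')=e^{(\phi+o(1))T}$, where $\lambda\le\phi\le\lambda+(\epsilon-\hat\epsilon)/w$.*

Part 1 is the conversion of [1]. Since $\lambda$ does not depend on $r'$, the exponent jumps from $0$ to $\lambda$ as $\hat\epsilon$ drops below $\epsilon$. The proof is completed in Appendix IX-D.

## IV. Imitation by a Larger Population

We reproduce each message by rejection sampling. Every trial needs one comparison of the form "is $U<P(A)$?", where $A$ is a set of streams and $U$ is uniform on $[0,1]$. Only these comparisons consume users.

### A. Private Comparison

For a nonempty $A\subseteq\mathcal X$, let
$$f_+(x)=e^{-\rho'(x,A)},\qquad f_-(x)=\min\{f_+(x),e^{-\epsilon'}\},\qquad \eta=\frac{1-e^{-\epsilon'}}2 .$$
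A user reports $\pm$ with probability $\eta f_\pm(x)$, and reports $0$ otherwise. Outside $A$ we have $\rho'(x,A)\ge\epsilon'$, so $f_+-f_-=2\eta\mathbf 1_A$. The probabilities $\theta_\pm$ of the two signs therefore satisfy
$$\theta_+-\theta_-=2\eta^2P(A),\qquad \theta_\pm\le\bar p(A):=P[f_+] . \tag{3}$$

Algorithm 1 refines an estimate of $P(A)$ only until it separates from $U$, a device familiar from exact simulation [20].

**Algorithm 1: Compare**$(A,U)$, with a power of two $M\ge2$ as parameter

1. For $j=0,1,\dots,\log_2M$:
   - Query $2^j$ fresh users, and let $\hat\theta_\pm$ be the fractions reporting $\pm$.
   - Set $s_j=\sqrt{2^{-j}\ln M}$ and $I_\pm=\{\theta\ge0:|\sqrt\theta-\sqrt{\hat\theta_\pm}|\le s_j\}$.
   - Set $I_j=\{(a-b)/(2\eta^2):a\in I_+,\ b\in I_-\}$.
   - If $U<\min I_j$, return *yes*. If $U>\max I_j$, return *no*.
2. Return *no*.

### B. Imitating a Protocol

**Algorithm 2: Imitate**$(\Pi)$

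1. Draw the seed of $\Pi$ and start from the empty history $h$.
2. While $\Pi$ asks some user $i$ for a message at $h$:
   - For each message $y$, set $g_y(x)=\ell_i(h\mid x)\,q_h(y\mid x)$.
   - *Trial:* draw $(y,s)$ uniformly from $\bigcup_y\{y\}\times(0,\max g_y]$ and $U$ uniformly from $[0,1]$. Set $A=\{x:g_y(x)\ge s\}$.
   - If Compare$(A,U)$ returns *yes*, append $y$ to $h$. Otherwise run a new trial.
3. Output the seed and $h$. Abort whenever more than $M$ users would be needed in total.

### C. Analysis

**Privacy Analysis.** The functions $f_\pm$ are $r'$-smooth, and the probability of reporting $0$ lies in $[e^{-\epsilon'},1]$. Each user reports at most once, so each is an $r'$-user.

For a message of slot $t$, membership in $A$ depends only on the first $t$ slots, and so does $\rho'(x,A)$. The message can therefore be imitated within slot $t$.

**Utility Analysis.**

**Theorem IV.1.** *Let $\Pi$ have $n$ $r$-users, each sending at most $R$ messages, and let $0<\delta<1$. For any $r'$, Algorithm 2 $\delta$-imitates $\Pi$ with*
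$$M=O\!\left(\Big(\frac{nR}{\delta}\Big)^{2}\Big(T+\ln\frac{nR}{\delta}\Big)^{6}\,\Phi_T\right)$$
*$r'$-users, each sending at most one of three symbols.*

*Proof.* See Appendix IX-B. □

## V. Lower Bounds

In this section $r_1,\dots,r_m$ are fixed requirements, all deficient for $r$. We write $\tau_j$ for $\tau_{r_j}$.

### A. Generating One Stream

The hard task is to output one stream that looks like a draw from the population. An $r$-user can reveal which of about $\tau(C)$ well-separated streams she holds. We add a small fraction of *decoy* streams, which bounds how strongly any deficient user's messages can point to one of them.

**Theorem V.1.** *There is a constant $c$ such that, for all large $T$ and every nonempty $C\subseteq\mathcal X_T$, some family $\mathcal P$ of distributions on $\mathcal X_T$ has the following properties.*

1. *One $r$-user can send a stream whose law is within total variation distance $0.04$ of $P$, for every $P\in\mathcal P$.*
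2. *If a protocol with $n_j$ $r_j$-users, $j\in[m]$, outputs a stream whose law is within distance $0.3$ of $P$ for every $P\in\mathcal P$, then*
$$\sum_{j=1}^m n_j\min\{\tau_j(C),\tau(C)\}\ \ge\ T^{-c}\,\tau(C)^2 .$$

*Proof.* See Appendix IX-C. □

Taking $C=\mathcal X_T$ and using (8) below gives $\sum_jn_j\ge e^{\lambda T}/T^{O(1)}$. Thus no mixture of deficient requirements avoids the jump.

### B. Testing

The exponential gap is not confined to tasks that output a stream.

**Theorem V.2.** *For all large $T$ there are a distribution $P_0$ and a family $\mathcal P$ on $\mathcal X_T$ for which testing $P=P_0$ against $P\in\mathcal P$, with error at most $1/3$, behaves as follows. It can be done non-interactively with $O(T)$ $r$-users. It requires $e^{\Omega(T)}$ users with requirements among $r_1,\dots,r_m$, even with full interaction.*

*Proof.* See Appendix IX-C. □

## VI. Evaluating the Exponent

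Let $p=e^\epsilon/(e^\epsilon+d-1)$ and $p'=e^{\epsilon'}/(e^{\epsilon'}+d-1)$ be the probabilities of a truthful GRR report.

**Theorem VI.1.** *Let $r'$ be deficient for $r$. The limit $\phi=\lim_T T^{-1}\ln\Phi_T$ exists, and:*

1. *$\lambda\le\phi\le\lambda+(\epsilon-\hat\epsilon)/w$.*
2. *$\displaystyle\frac{2\epsilon-\hat\epsilon}{w}-\frac{2(e^\epsilon-1)}{dw}\le\phi\le\frac{2\epsilon-\hat\epsilon}{w}$.*
3. *If $w=w'=1$, then $\Phi_T=(dp^2/p')^T$ exactly.*

*Proof.* See Appendix IX-D. □

By Part 2, as $d\to\infty$ the exponent depends on $r'$ only through $\hat\epsilon$. In this limit the rounding in the conversion of [1] loses nothing. For example, at a fixed budget, the windows $w+1$ and $2w$ both have limiting exponent $3\epsilon/(2w)$.

## VII. Conclusion

On long streams, replacing one user by users with another requirement takes either one user or exponentially many in the worst case. The boundary is exactly the conversion rule of [1], and the number is $\Phi_T$ up to polynomial factors.

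These results are asymptotic, and the degree $c$ of the polynomial loss depends on the parameters. The reports in Section V satisfy Definition 2, but they are not obtained by perturbing each slot separately. They therefore do not contradict the frequency estimation guarantees of [1]. Algorithm 2 is not computationally efficient in general. A closed form for $\phi$ at fixed $d$ and general windows remains open.

## VIII. AI-Generated Content Acknowledgement

An AI model produced the text and proofs of this paper.

## IX. Appendix

### A. Cover Numbers and Codes

For sets of streams $C_1,C_2$, let $C_1\circ C_2=\{c_1\,0^{w-1}c_2:c_1\in C_1,\ c_2\in C_2\}$, where $w$ is the window of $r$.

**Lemma IX.1.** *Let $r'$ be any requirement, possibly $r$ itself, and let all sets below be nonempty.*

- *(a) $\tau'$ is monotone and subadditive, and $1\le\tau'(C)\le|C|$. If $C$ lies within $\rho'$-distance $u$ of one stream, then $\tau'(C)\le e^u$.*
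- *(b) Two streams at $\rho'$-distance $u>0$ have cover number $2/(1+e^{-u})$.*
- *(c) If $\bar C$ is obtained from $C$ by deleting the last $T_0$ slots, then $\tau'(\bar C)\le\tau'(C)\le d^{T_0}\tau'(\bar C)$. Appending zeros does not change $\tau'$.*
- *(d) $\tau'(C_1\circ C_2)\le\tau'(C_1)\tau'(C_2)$ and $\tau(C_1\circ C_2)\ge\tau(C_1)\tau(C_2)$.*
- *(e) There is a distribution $\pi$ with $g(c)\le\tau'(C)\,\pi[g]$ for all $c\in C$ and all $r'$-smooth $g$.*

*Proof.* (a) Covers of two sets add to a cover of their union. Unit weight on one point of $C$ is a packing, and unit weight on every point is a cover. Weight $e^u$ on the center covers a ball of radius $u$.

(b) Weight $1/(1+e^{-u})$ on both points is a cover. It is also a packing, because $e^{-a}+e^{-b}\le1+e^{-u}$ whenever $a,b\ge0$ and $a+b\ge u$.

(c) Truncating a cover of $C$ covers $\bar C$. Extending a cover of $\bar C$ by every suffix that occurs in $C$ covers $C$.

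(d) Window distances are subadditive under concatenation, so a product of covers is a cover. No interval of $w$ slots meets both parts, so $D_w(x_1zx_2,\,c_10^{w-1}c_2)\ge D_w(x_1,c_1)+D_w(x_2,c_2)$. Hence a product of $r$-packings is an $r$-packing.

(e) Normalize an optimal cover to a distribution $\pi$. Then $\pi[g]\ge g(c)\sum_x\pi(x)e^{-\rho'(x,c)}\ge g(c)/\tau'(C)$. □

Let $\zeta=10^{-4}(1-e^{-\epsilon})$. Call a nonempty $K\subseteq\mathcal X$ a *code* if, for every $x\in\mathcal X$,
$$\sum_{c\in K\setminus\{c(x)\}}e^{-\rho(x,c)}\le\zeta ,$$
where $c(x)$ is a point of $K$ nearest to $x$. Nonempty subsets of codes are codes. Constant weight $1/2$ on a code is a packing, so $\tau(K)\ge|K|/2$.

**Lemma IX.2.** *Every nonempty $C\subseteq\mathcal X_T$ contains a code of size $\Omega(\tau(C)/T^2)$.*

*Proof.* Let $B=(2\ln|\mathcal X|+2)/\zeta=O(T)$ and $\theta=1/(4B^2)$. We find a code of size at least $\theta\tau(C)/2$. If $\theta\tau(C)\le2$, a single point suffices. Otherwise take an optimal packing $\alpha$, which has $\alpha_c\le1$. Select each $c\in C$ independently with probability $\theta\alpha_c$.

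Let $F(x)$ be the sum of $e^{-\rho(x,c)}$ over selected $c$ with $\rho(x,c)>\ln B$. Each term of $BF(x)$ is at most $1$, and $\mathbb E\,BF(x)\le B\theta\le1/4$. Thus $\mathbb E\,e^{BF(x)}\le e^{(e-1)/4}$. By Markov's inequality and a union bound, the bad event that some $F(x)$ exceeds $\zeta$ has probability at most $1/(2|\mathcal X|)$.

Delete every selected point that has another selected point within distance $2\ln B$. The packing constraint at $c$ shows that a selected $c$ is deleted with probability at most $\theta B^2=1/4$. The expected number of survivors is therefore at least $\frac34\theta\tau(C)$. The bad event contributes at most $1/2\le\frac14\theta\tau(C)$ to this expectation.

So some outcome outside the bad event has at least $\theta\tau(C)/2$ survivors. At most one survivor lies within $\ln B$ of any $x$, and the others contribute at most $F(x)\le\zeta$. □

A code satisfies $\tau(K)^2/\tau'(K)\ge|K|/4$. Applying Lemma IX.2 to $\mathcal X$ gives
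$$\tau(\mathcal X)=O(T^2)\,\Phi_T . \tag{4}$$

**Lemma IX.3.** *For every code $K$, an $r$-user can send a message in $K\cup\{\bot\}$ that equals her stream with probability at least $0.98$ whenever her stream is in $K$.*

*Proof.* Let $\psi(u)=0.99/(1+e^u/99)$. Then $\psi(0)>0.98$ and $\psi(u)\le100e^{-u}$. Both $\ln\psi$ and $\ln(0.99-\psi)$ are $1$-Lipschitz.

Send $c$ with probability $\psi(\rho(x,c))$, which is smooth in $x$. The remaining probability, assigned to $\bot$, is
$$\Big[0.99-\psi(\rho(x,K))\Big]+\Big[0.01-\sum_{c\ne c(x)}\psi(\rho(x,c))\Big].$$
The first bracket is positive and smooth. The second lies in $[0.01e^{-\epsilon},0.01]$ by the choice of $\zeta$, so it is also positive and smooth. □

### B. Proof of Theorem IV.1

Let $\Delta=\epsilon\lceil T/w\rceil$ and $\Delta'=\epsilon'\lceil T/w'\rceil$. These are $O(T)$ and bound $\rho$ and $\rho'$, respectively. Fix $P$ and the seed of $\Pi$.

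**Lemma IX.4.** *Let $\Xi(A)=\sqrt{\bar p(A)M\ln M}+\ln^2M$. For uniform $U$, Compare$(A,U)$ uses $O(\Xi(A))$ users in expectation. It misjudges whether $U<P(A)$ with probability $O(\Xi(A)/M)$.*

*Proof.* Imagine that the samples of all stages are drawn in advance, independently of $U$. The Chernoff–Hoeffding bound [21] says that the mean of $N$ Bernoulli$(\theta)$ variables lies at or beyond $a$, on the side away from $\theta$, with probability at most $e^{-N\,\mathrm{KL}(a\|\theta)}$. Also $\mathrm{KL}(a\|\theta)\ge(\sqrt a-\sqrt\theta)^2$.

Hence at stage $j$, except with probability $4/M$, we have $\theta_+\in I_+$ and $\theta_-\in I_-$. In that case (3) gives $P(A)\in I_j$, and each of $I_\pm$ has length at most $4s_j\sqrt{\bar p(A)}+8s_j^2$. Since $1/M=O(s_j^2)$,
$$\Pr[U\in I_j]=O\big(s_j\sqrt{\bar p(A)}+s_j^2\big).$$

Stage $j+1$ runs only if $U\in I_j$. The expected number of users is thus at most
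$$1+\sum_{j<\log_2M}2^{j+1}\Pr[U\in I_j]=O(\Xi(A)).$$
An error requires that some $I_j$ miss $P(A)$, or that $U$ lie in the last interval. The total probability of these events is $O(\Xi(A)/M)$. □

Define the *ideal run* to be Algorithm 2 with exact comparisons and no abort. By (1), the next message of $\Pi$ at $h$ equals $y$ with probability $P[g_y]/P[\ell_i(h\mid\cdot)]$. Writing $A_{y,s}=\{g_y\ge s\}$, we have $\int_0^{\max g_y}P(A_{y,s})\,ds=P[g_y]$. So the ideal run has exactly the law of $\Pi$.

Let $\mu(A)$ be the expected number of trials in the ideal run that use the set $A$.

**Lemma IX.5.** *Let $H=nR(1+\Delta)$. For every $C\subseteq\mathcal X$, we have $\mu\{A:A\cap C\ne\emptyset\}\le H\tau(C)$.*

*Proof.* Consider a history $h$ at which user $i$ speaks. It is reached with probability $b(h)\,P[\ell_i(h\mid\cdot)]$, where $b(h)=\prod_{j\ne i}P[\ell_j(h\mid\cdot)]$. Once it is reached, the expected number of trials at $h$ that use $A$ is
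$$\frac1{P[\ell_i(h\mid\cdot)]}\sum_y\int_0^{\max g_y}\mathbf 1\{A_{y,s}=A\}\,ds .$$

Fix $x\in\mathcal X$. Each $g_y$ is either zero or equal to $\ell_i(hy\mid\cdot)$, so it is $r$-smooth. This gives $e^{-\rho(x,A_{y,s})}\le\min\{1,g_y(x)/s\}$ and $\max g_y\le e^\Delta g_y(x)$. Therefore
$$\sum_y\int_0^{\max g_y}e^{-\rho(x,A_{y,s})}\,ds\le(1+\Delta)\sum_yg_y(x)=(1+\Delta)\,\ell_i(h\mid x).$$

Now $b(h)\ell_i(h\mid x)$ is the probability of reaching $h$ when user $i$ holds $x$ and the others are drawn from $P$. Its sum over the histories at which $i$ speaks is at most $R$. Summing over $i$ gives
$$\sum_A\mu(A)\,e^{-\rho(x,A)}\le H .$$
Finally, an optimal cover $\beta$ of $C$ satisfies $\sum_x\beta_xe^{-\rho(x,A)}\ge1$ whenever $A$ meets $C$. Multiply the last display by $\beta_x$ and sum over $x$. □

The next lemma is where $\Phi_T$ enters.

**Lemma IX.6.** *$\sum_A\mu(A)\sqrt{\bar p(A)}=O\big(HT^{3/2}\sqrt{\Phi_T}\big)$.*

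*Proof.* Fix $s\in(0,1]$. Draw a Poisson process on $\mathcal X\times[0,\infty)$ with intensity $s^{-1}P(x)e^{-u}\,du$. Let $C$ be the union, over its points $(x,u)$, of the closed $\rho'$-balls with center $x$ and radius $u$.

The number of balls meeting a set $A$ is Poisson with mean $\bar p(A)/s$. So $C$ meets each $A$ having $\bar p(A)\ge s$ with probability at least $1-1/e>1/2$. By Lemma IX.1(a),
$$\mathbb E\,\tau'(C)\le\frac1s\int_0^\infty e^{\min\{u,\Delta'\}}e^{-u}\,du=\frac{1+\Delta'}s .$$
We always have $\tau(C)\le\sqrt{\Phi_T\,\tau'(C)}$. Lemma IX.5 and Jensen's inequality now give
$$\mu\{\bar p\ge s\}\le2H\,\mathbb E\,\tau(C)\le\frac W{\sqrt s},\qquad W=2H\sqrt{(1+\Delta')\Phi_T}.$$
Every nonempty $A$ has $e^{-\Delta'}\le\bar p(A)\le1$. Hence
$$\sum_A\mu(A)\sqrt{\bar p(A)}=\int_0^1\mu\{\bar p\ge z^2\}\,dz\le\int_0^1\frac{W\,dz}{\max\{z,e^{-\Delta'/2}\}}=W\Big(1+\frac{\Delta'}2\Big).\qquad\square$$

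*Proof of Theorem IV.1.* Lemma IX.5 and (4) bound the total mass of $\mu$ by $O(HT^2\Phi_T)$. With Lemma IX.6 and $H=O(nRT)$, this gives
$$\Sigma:=\sum_A\mu(A)\,\Xi(A)=O\Big(nR\,T^{5/2}\sqrt{\Phi_TM\ln M}+nR\,T^3\Phi_T\ln^2M\Big).$$

In the ideal run, also call Compare in every trial, but ignore its answer. Whether a trial takes place depends only on earlier trials. By Lemma IX.4, the expected number of wrong answers is $O(\Sigma/M)$, and the expected number of users is $O(\Sigma)$.

Algorithm 2 agrees with this run unless an answer is wrong or more than $M$ users are needed. By Markov's inequality, that has probability $O(\Sigma/M)$.

Put $L=T+\ln(nR/\delta)$, and let $M$ be the least power of two above $c_0(nR/\delta)^2L^6\Phi_T$. Since $\Phi_T\le d^{2T}$, we have $\ln M=O(L+\ln c_0)$. For a large enough constant $c_0$, the failure probability is at most $\delta$. □

### C. Proofs of the Lower Bounds

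Deficiency is used only through the following two-point set. Write $r_j=(w_j,\epsilon_j)$, $k_j=\lceil w_j/w\rceil$, $\hat\epsilon_j=\epsilon_j/k_j$ and $k=\prod_jk_j$. Let
$$G=\{0^{kw},\ (1\,0^{w-1})^k\}.$$
An interval of $w$ slots contains at most one of the ones, so the two streams are at $\rho$-distance $k\epsilon$. Any $k_j$ consecutive ones span $(k_j-1)w+1\le w_j$ slots, so the streams are at $\rho_{r_j}$-distance at most $k\hat\epsilon_j$. By Lemma IX.1(b),
$$\tau_j(G)\le\gamma\,\tau(G)\quad\text{for all }j,\qquad \gamma=\max_j\frac{1+e^{-k\epsilon}}{1+e^{-k\hat\epsilon_j}}<1 . \tag{5}$$
Let $G_b=G\circ\dots\circ G$, with $b$ factors.

**Lemma IX.7.** *For all large $T$ and every nonempty $C\subseteq\mathcal X_T$, there is a code $K\subseteq\mathcal X_T$ of even size $2J$ such that, for all $j$,*
$$J\ge T^{-O(1)}\tau(C),\qquad \tau_j(K)\le T^{O(1)}\min\{\tau_j(C),\tau(C)\},\qquad \tau_j(K)\le J/T^2 .$$

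*Proof.* Let $b=\lceil5\ln T/\ln(1/\gamma)\rceil$ and $T_0=b(kw+w-1)=O(\ln T)$. Delete the last $T_0$ slots from $C$, and apply Lemma IX.2 to the result to get a code $K_1$. By Lemma IX.1(c),
$$T^{-O(1)}\tau(C)\le|K_1|\le2\tau(C),\qquad \tau_j(K_1)\le\min\{\tau_j(C),|K_1|\}.$$
Let $C_2=K_1\circ G_b\subseteq\mathcal X_T$. By Lemma IX.1(d) and (5),
$$\tau(C_2)\ge\tfrac12|K_1|\,\tau(G)^b,\qquad \tau_j(C_2)\le T^{-5}\,\tau_j(K_1)\,\tau(G)^b\le2T^{-5}\tau(C_2).$$
In particular $\tau(C_2)\ge T^5/2$. Apply Lemma IX.2 to $C_2$, and drop one point if necessary. This gives a code $K$ of even size $2J$ with $J=\Omega(\tau(C_2)/T^2)$. All three claims follow from $\tau_j(K)\le\tau_j(C_2)$ and $1\le\tau(G)^b\le2^b=T^{O(1)}$. □

Both theorems use the same decoy. Given a code $K$, let $\pi$ be the average of the $m$ distributions that Lemma IX.1(e) provides for $K$ and $r_1,\dots,r_m$. For a user $i$ with requirement $r_j$, put $\Gamma_i=50m\,\tau_j(K)$. Fix a seed and abbreviate $\ell_i=\ell_i(h\mid\cdot)$. Then every distribution $P\ge0.02\pi$ satisfies
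$$\ell_i(c)\le\Gamma_i\,P[\ell_i]\qquad\text{for all }c\in K\text{ and all transcripts }h. \tag{6}$$

*Proof of Theorem V.1.* Take $K$ from Lemma IX.7 and label its points $c_{a,+},c_{a,-}$ for $a\in[J]$. The family $\mathcal P$ consists of
$$P_v=0.98\cdot\mathrm{Unif}\{c_{a,v_a}:a\in[J]\}+0.02\,\pi,\qquad v\in\{+,-\}^J .$$

For Part 1, use Lemma IX.3 and replace $\bot$ by any fixed stream. The message equals the user's stream with probability at least $0.98^2>0.96$.

For Part 2, the protocol outputs some $c_{a,v_a}$ with probability at least $0.68$ under every $P_v$. We may assume that its output always lies in $K$. Let $\kappa=5\ln(15J)=O(T)$. We show that
$$\sum_i\Gamma_i>\frac{J^2}{6\kappa^2}. \tag{7}$$
With Lemma IX.7, this proves the theorem. Suppose that (7) fails, and fix a seed.

*Step 1: an identity for interactive protocols.* By (1), $\sum_h\prod_i\ell_i(h\mid x_i)=1$ for all inputs. By multilinearity, any signed measures $\nu_i$ on $\mathcal X$ satisfy
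$$\mathbb E_v\prod_i\frac{\nu_i[\ell_i]}{P_v[\ell_i]}=\prod_i\nu_i(\mathcal X),$$
where $\mathbb E_v$ is the expectation over transcripts under $P_v$.

*Step 2: no coordinate is revealed.* Fix $v$ and $a$, and let $v^a$ be $v$ with coordinate $a$ flipped. Then
$$\frac{\Pr_{v^a}[h]}{\Pr_v[h]}=\prod_i(1+\xi_i),\qquad \xi_i=\frac{0.98}J\cdot\frac{\ell_i(c_{a,-v_a})-\ell_i(c_{a,v_a})}{P_v[\ell_i]} .$$
By (6),
$$|\xi_i|\le\frac{\Gamma_i}J,\qquad \xi_i^2\le\frac{\Gamma_i}{J^2}\cdot\frac{\ell_i(c_{a,+})+\ell_i(c_{a,-})}{P_v[\ell_i]} .$$
Since $\Gamma_i/J\le50m/T^2$, we have $\kappa|\xi_i|\le1/4$ for large $T$. The inequalities $-\ln(1+\xi)\le-\xi+\xi^2$ for $|\xi|\le1/2$ and $e^z\le1+z+z^2$ for $|z|\le1$ then give
$$(1+\xi_i)^{-\kappa}\le1-\kappa\xi_i+3\kappa^2\xi_i^2\le\frac{\nu_i[\ell_i]}{P_v[\ell_i]},$$
where
$$\nu_i=P_v-\kappa(P_{v^a}-P_v)+\frac{3\kappa^2\Gamma_i}{J^2}\big(\delta_{c_{a,+}}+\delta_{c_{a,-}}\big)$$
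and $\delta_c$ is the point mass at $c$. The measure $\nu_i$ has total mass $1+6\kappa^2\Gamma_i/J^2$. By Step 1 and the failure of (7), $\mathbb E_v\prod_i(1+\xi_i)^{-\kappa}\le e$.

Let $\mathcal B_{v,a}$ be the set of transcripts with $\Pr_{v^a}[h]<0.8\Pr_v[h]$. Markov's inequality gives
$$\Pr_v[\mathcal B_{v,a}]\le e\cdot0.8^{\kappa}\le\frac e{15J}<\frac{0.2}J .$$

*Step 3: the output is often wrong.* Let $S$ be the probability of outputting some $c_{a,v_a}$ when $v$ is uniform. Substituting $v^a$ for $v$ in the probability of failure gives
$$1-S=2^{-J}\sum_v\sum_a\Pr_{v^a}[\text{output}=c_{a,v_a}]\ \ge\ 0.8\,(S-0.2).$$
Hence $S<0.65$ for every seed. This contradicts the success probability $0.68$. □

*Proof of Theorem V.2.* Let $b=\lfloor T/(kw+w-1)\rfloor$, and pad $G_b$ with zeros to length $T$. By Lemma IX.2 it contains a code $K$ whose size is a power of two and is $\Omega(\tau(G)^b/T^2)$. By (5) and Lemma IX.1(d), $\tau_j(K)/|K|=O(T^2\gamma^b)=e^{-\Omega(T)}$.

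Identify $K$ with a vector space over $\mathbb F_2$, with characters $\chi_s$. Let
$$P_0=0.98\cdot\mathrm{Unif}(K)+0.02\,\pi,\qquad P_s=0.98\cdot\mathrm{Unif}\{\chi_s=1\}+0.02\,\pi\quad(s\ne0),$$
and let $\mathcal P=\{P_s:s\ne0\}$.

Each $r$-user sends the message $Y$ of Lemma IX.3, and we set $\chi_s(\bot)=0$. For $s\ne0$, the mean of $\chi_s(Y)$ is at least $0.92$ under $P_s$ and at most $0.08$ under $P_0$. The server rejects $P_0$ if one of these empirical means exceeds $1/2$. By Hoeffding's inequality and a union bound, $O(\ln|K|)=O(T)$ users suffice.

Now consider a protocol with $N$ deficient users, and fix its seed. We have
$$\frac{\Pr_s[h]}{\Pr_0[h]}=\prod_i(1+\xi_{i,s}),\qquad \xi_{i,s}=\frac{0.98}{|K|}\sum_{c\in K}\frac{\chi_s(c)\,\ell_i(c)}{P_0[\ell_i]}\ \ge-1 .$$
Parseval's identity and (6) give
$$\sum_{s\ne0}\xi_{i,s}^2\le\frac{0.98^2}{|K|}\sum_{c\in K}\frac{\ell_i(c)^2}{P_0[\ell_i]^2}\le\Gamma_i .$$
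Since $\prod_i(1+\xi_{i,s})\ge1-\sum_i|\xi_{i,s}|$, the total variation distance between the two transcript laws is at most $\mathbb E_0\sum_i|\xi_{i,s}|$. Its average over $s\ne0$ is at most
$$\sum_i\sqrt{\frac{\Gamma_i}{|K|-1}}=Ne^{-\Omega(T)} .$$
This bound survives averaging over the seed. A test with error at most $1/3$ needs distance at least $1/3$ for every $s$. Hence $N=e^{\Omega(T)}$. □

### D. Proofs for the Exponent and the Main Theorem

An interval of $w'$ slots is a union of $k=\lceil w'/w\rceil$ intervals of at most $w$ slots. So $D_w\le kD_{w'}$, that is, $\rho'\ge\hat\epsilon D_w$.

*Proof of Theorem VI.1.* Lemma IX.1(d) gives $\Phi_{T_1+T_2+w-1}\ge\Phi_{T_1}\Phi_{T_2}$. Also $1\le\Phi_T\le d^{2T}$. By Fekete's lemma, $\phi$ exists and is finite.

*Part 1.* The sum $Z_T=\sum_xe^{-\rho(x,c)}$ does not depend on $c$, so take $c=0^T$. Constant weight $1/Z_T$ is both a cover and a packing of $\mathcal X_T$, so $\tau(\mathcal X_T)=d^T/Z_T$.

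Covering slots greedily from the left is optimal. Splitting on whether the first symbol is zero therefore gives
$$Z_T=Z_{T-1}+(d-1)d^{w-1}e^{-\epsilon}Z_{T-w}\qquad(T\ge w),$$
with $Z_0=1$. By (2), the quantity $Z_Te^{\lambda T}/d^T$ is a convex combination of its values at $T-1$ and $T-w$. It therefore stays between two positive constants, and
$$\tau(\mathcal X_T)=\Theta(e^{\lambda T}). \tag{8}$$
Together with (4), this gives $\phi\ge\lambda$.

Next, $\rho-\rho'\le(\epsilon-\hat\epsilon)\lceil T/w\rceil$. An $r'$-cover multiplied by $e^{(\epsilon-\hat\epsilon)\lceil T/w\rceil}$ is thus an $r$-cover. Hence $\Phi_T\le\tau(\mathcal X_T)\,e^{(\epsilon-\hat\epsilon)\lceil T/w\rceil}$, which gives the upper bound.

*Part 2.* The upper bound follows from Part 1 and $\lambda<\epsilon/w$. For the lower bound, let $C$ consist of the streams that vanish outside the $L=\lceil T/w\rceil$ slots $1,1+w,1+2w,\dots$.

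Since $\tau(\mathcal X_1)=dp$, Lemma IX.1(c) and (d) give $\tau(C)\ge(dp)^L$. Any $k$ consecutive slots of this progression fit in an interval of $w'$ slots. So $C$ lies within $\rho'$-distance $\epsilon'\lceil L/k\rceil$ of the zero stream, and $\tau'(C)\le e^{\epsilon'\lceil L/k\rceil}$. Thus $\phi\ge(2\ln(dp)-\hat\epsilon)/w$. Finally,
$$\ln(dp)=\epsilon-\ln\Big(1+\frac{e^\epsilon-1}d\Big)\ge\epsilon-\frac{e^\epsilon-1}d .$$

*Part 3.* Here $\epsilon'<\epsilon$. The matrices of slotwise GRR are $Q(x,c)=p^Te^{-\rho(x,c)}$ and $Q'(x,c)=p'^{\,T}e^{-\rho'(x,c)}$.

Let $\mathrm{RP}$ be slotwise re-perturbation [1, Theorem V.1]. It keeps each symbol with probability $(dp'-1)/(dp-1)$ and otherwise resamples it uniformly. It is a stochastic matrix, and $Q'=Q\cdot\mathrm{RP}=\mathrm{RP}\cdot Q$.

If the row vector $\beta$ is an $r'$-cover of $C$, then $(p/p')^T\beta\,\mathrm{RP}$ is an $r$-cover of $C$. So $\tau(C)/\tau'(C)\le(p/p')^T$. Also $\tau(C)\le\tau(\mathcal X_T)=(dp)^T$. Both bounds are equalities at $C=\mathcal X_T$, because $\tau'(\mathcal X_T)=(dp')^T$. □

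*Proof of Theorem III.1.* If $\hat\epsilon\ge\epsilon$, then $\rho'\ge\rho$. Every $r$-smooth function is then $r'$-smooth, so one $r'$-user can send the same message.

Suppose $\hat\epsilon<\epsilon$. Theorem IV.1 with $n=R=1$ and $\delta=1/4$ gives the upper bound.

For the lower bound, apply Theorem V.1 with $m=1$, $r_1=r'$ and a set $C$ attaining $\Phi_T$. A $\frac14$-imitation of the message in Part 1 of that theorem is within distance $0.29$ of every $P\in\mathcal P$. Hence $N_T\,\tau'(C)\ge T^{-c}\tau(C)^2$, that is, $N_T\ge T^{-c}\Phi_T$. The claims about $\phi$ follow from Theorem VI.1. □
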